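# The matroid matching formula in highly connected matroids over a finite field

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lovász' min-max formula for matroid matching holds in projective geometries, in complete graphs and, by a theorem of Makai, in dense count matroids. We ask which matroids satisfy it when the field is fixed. Let $\mathcal M$ be a simple $GF(q)$-representable matroid whose vertical connectivity and rank are large in terms of $q$. We prove that if the formula holds in $\mathcal M$ for every set of pairs, then $\mathcal M$ is spanned by a Dowling geometry over a cyclic group of odd order or by a projective geometry over a subfield. Moreover, $\mathcal M$ and this geometry have the same simplification after a bounded number of elements are contracted. The same holds over any field if $U_{2,q+2}$ and $U_{q,q+2}$ are excluded as minors. Conversely, both kinds of geometries satisfy the formula.

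## 1 Introduction

Let $\mathcal M$ be a finite matroid on $E$, and let $A$ be a set of possibly overlapping pairs of elements. A set $M\subseteq A$ is a *matching* if its union has rank $2|M|$. The largest size of a matching is denoted by $\nu_{\mathcal M}(A)$. The matroid has the *matroid matching property* (*MMP*) if, for every $A$,

$$\nu_{\mathcal M}(A)=\min\Big(r_{\mathcal M}(Z)+\sum_{j=1}^t\Big\lfloor \frac{r_{\mathcal M/Z}(A_j)}2\Big\rfloor\Big).\tag{1}$$

Here $Z$ runs over the flats of $\mathcal M$ and $A_1,\dots,A_t$ over the partitions of $A$. The rank of a set of pairs means the rank of its union.

Lovász [11] proved (1) for full linear spaces. A set of vectors need not inherit the formula, since the optimal $Z$ may use vectors outside the set. The MMP says that the matroid contains its own certificates, which is what a combinatorial min-max theorem needs.

The usual way to establish the MMP goes through double circuits. A *double circuit* is a union of circuits $U$ of rank $|U|-2$. It has a partition into *classes* $U_1,\dots,U_d$ such that its circuits are the sets $C_i=U-U_i$, and it is *non-trivial* if $d\ge3$. A matroid has the *double circuit property* (*DCP*) if, in each of its contractions, the closures of the circuits of any non-trivial double circuit share a non-loop.

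**Theorem 1.1** (Lovász [10], Dress and Lovász [2]). *The DCP implies the MMP.*

Dress and Lovász verified the DCP for full linear, algebraic, transversal and graphic matroids, and Hochstättler and Kern [7] for pseudomodular ones. Makai [12] added the matroids defined by the count $k|X|-l$ on dense hypergraphs, and raised the problem of finding further combinatorial classes. In the other direction, Hewetson, Jackson, Nixon and Smith [6] showed that the MMP fails for the rigidity matroids of large complete graphs in even dimension at least four.

Makai's matroids are linear and much smaller than a full space, but their natural representations use generic coordinates. Is this genericity essential, or are there similar families over a fixed finite field? The closest earlier result concerns $GF(2)$. Extending a theorem of Jamison and Mulder on graphs, Crenshaw and Oxley described the binary matroids which they call $\Theta_3$-closed. Binary matroids with the DCP are of this kind, so their work gives the following.

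**Theorem 1.2** (Crenshaw and Oxley [1]). *A simple 3-connected binary matroid with the DCP is a projective geometry or the cycle matroid of a complete graph.*

We treat all finite fields and assume only the formula (1), at the price of higher connectivity. A matroid is *vertically $c$-connected* if, in every partition $E=X\,\dot\cup\,Y$ with $r(X)+r(Y)-r(E)<c-1$, one of $X$ and $Y$ is spanning. For an integer $q\ge2$, call a matroid *$q$-bounded* if it has neither a $U_{2,q+2}$-minor nor a $U_{q,q+2}$-minor. Every $GF(q)$-representable matroid is $q$-bounded.

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb F^r$. For a finite subgroup $\Gamma$ of $\mathbb F^*$, the *Dowling geometry* $Q_r(\Gamma)$ consists of the vectors $e_i$ and $e_i-ge_j$, where $i<j$ and $g\in\Gamma$. For the trivial group it is the cycle matroid of $K_{r+1}$. We prove two theorems.

**Theorem 1.3.** *For every $q\ge2$ there is an integer $c$ with the following property. Let $\mathcal M$ be a simple, $q$-bounded, vertically $c$-connected matroid of rank $r\ge3c$, represented by a set $E\subseteq\mathbb F^r$ over any field $\mathbb F$. If $\mathcal M$ has the MMP, then after a change of basis and a scaling of the vectors one of the following holds.*

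*(i) $E$ contains $Q_r(\Gamma)$ for a group $\Gamma\le\mathbb F^*$ of odd order, and every other vector of $E$ has at most one non-zero entry among its last $r-c$ coordinates.*

*(ii) For a finite subfield $K$ of $\mathbb F$, the set $E$ contains a representative of every point of $PG(r-1,K)$, and the last $r-c$ coordinates of every vector of $E$ lie in $K$.*

Projective geometries have the MMP. The next theorem shows that the geometries in (i) have it too, and that the parity condition is exact.

**Theorem 1.4.** *Let $\Gamma\le\mathbb F^*$ be finite and $r\ge4$. If $|\Gamma|$ is odd, then $Q_r(\Gamma)$ has the DCP. If $|\Gamma|$ is even, then $Q_r(\Gamma)$ does not have the MMP.*

Matroid matching in frame matroids was studied earlier by Tanigawa and Yamaguchi [14] in connection with path packing. Our proof of Theorem 1.4 is direct.

Dowling and projective geometries appear together in the theorem of Kahn and Kung on varieties [8] and in the structure theory of Geelen, Gerards and Whittle [4]. Geelen and Nelson [5] described, under excluded minor hypotheses, the matroids that have a spanning clique or projective geometry. The last part of our proof follows the pattern of these works, although it does not use their results. The main new steps extract a closure rule from (1) and show that this rule forces a spanning clique.

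Section 2 collects the tools, and Section 3 discusses special cases and the hypotheses of Theorem 1.3. The proofs occupy Sections 4–6.

## 2 Preliminaries

We write $\langle X\rangle$ for the linear span and $[n]$ for $\{1,\dots,n\}$. The *configuration* of a matroid represented by a spanning set of a vector space $V$ is the set $S$ of all scalar multiples of its vectors. A *flat* of $S$ is a subspace spanned by members of $S$. The *contraction* $S/Z$ by a flat $Z$ is the image of $S$ in $V/Z$.

Let $U$ be a double circuit of a represented matroid. Its linear dependencies form a space of dimension two. Two elements lie in the same class exactly when their coefficients are proportional as functions on this space. So the restrictions of the dependencies to $U_i$ are the multiples of one nowhere zero vector $\lambda^i$. Put $\kappa_i=\sum_{u\in U_i}\lambda^i_u u$, and call $N=\langle\kappa_1,\dots,\kappa_d\rangle$ the *kernel* of $U$.

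**Claim 2.1.** *(i) Any $d-1$ of the vectors $\kappa_i$ span $N$. Hence $N\subseteq\langle C_i\rangle$ for every $i$.*

*(ii) If $U$ is non-trivial, then no $\kappa_i$ is zero.*

*(iii) For every non-trivial double circuit $U$ of $\mathcal M/Z$ there is a non-trivial double circuit $U'\subseteq U\cup Z$ of $\mathcal M$ whose kernel is mapped onto the kernel of $U$.*

*Proof.* A dependency which is non-zero on $U_i$ expresses $\kappa_i$ by the other $\kappa_j$, which gives (i). If $d\ge3$, then $U_i$ is a proper subset of a circuit, which gives (ii).

For (iii), add a basis of $Z$ to $U$ and delete the coloops. Each dependency of $U$ modulo $Z$ extends uniquely to a dependency of the resulting set $U'$. Thus $U'$ is a double circuit, and each of its classes meets $U$ in a class of $U$ or not at all. □

We use three published results.

**Theorem 2.2** (Kung [9]). *A simple matroid of rank $d$ with no $U_{2,q+2}$-minor has fewer than $q^d$ elements.*

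**Theorem 2.3** (Geelen, Gerards and Whittle [3]). *For every $q$ and every planar graph $G$ there is an $\omega$ such that every $q$-bounded matroid of branch-width at least $\omega$ has the cycle matroid of $G$ as a minor.*

**Theorem 2.4** (Tutte's linking theorem, see [3]). *Let $X,Y\subseteq E$ be disjoint, and let $\kappa$ be the minimum of $r(X')+r(E-X')-r(E)$ over $X\subseteq X'\subseteq E-Y$. There is a set $C\subseteq E-X-Y$ such that $(\mathcal M/C)|X=\mathcal M|X$ and*
$$r_{\mathcal M/C}(X)+r_{\mathcal M/C}(Y)-r_{\mathcal M/C}(X\cup Y)=\kappa.$$

We also use that every representation of a cycle matroid arises from the signed incidence matrix by row operations and column scaling (see [13]).

## 3 Special cases

### 3.1 Particular fields

Over a prime field $GF(p)$, outcome (ii) says that $\mathcal M$ is exactly $PG(r-1,p)$. Over $GF(3)$, $GF(5)$ and $GF(9)$ the group in (i) is trivial.

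Over the reals, (ii) cannot occur and $\Gamma$ is again trivial. By Theorem 2.2, each space $\langle e_1,\dots,e_c,e_i\rangle$ contains fewer than $q^{c+1}$ elements. So a real matroid satisfying the hypotheses of Theorem 1.3 is the cycle matroid of $K_{r+1}$ with at most $q^{c+1}r$ further elements.

### 3.2 Small extensions

Makai obtains his formula by adding relatively few elements to a given matroid. Suppose we try the same with a vertically $c$-connected spanning subset of $GF(q)^r$, where $r\ge3c$. Adding vectors preserves vertical connectivity. Therefore any extension inside $GF(q)^r$ with the MMP has either at most $(q-1)\binom r2+q^{c+1}r$ points or at least $2^r-1$ points. A small extension can exist only if the original matrix has, in a suitable basis, at most two non-zero entries per column outside $c$ rows.

### 3.3 The hypotheses

A set containing the $e_i$ and a third point on each line $\langle e_i,e_j\rangle$ is not covered by two hyperplanes. Hence the following examples are vertically $c$-connected for every $c$.

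The exceptional coordinates cannot be omitted. Add one vector $x\in\mathbb F^r$ to $PG(r-1,K)$. Every double circuit contains a circuit avoiding $x$, and the dependency of this circuit can be taken over $K$. By Claim 2.1(i) all kernels are flats, so by Claim 2.1(ii) and (iii) the matroid has the DCP. For $K=GF(2)$ and $\mathbb F=GF(4)$ we obtain examples with $2^r$ elements. For large $r$ they are neither Dowling nor projective geometries.

The $q$-boundedness cannot be omitted. Makai's matroid with $k=1$ and $l=0$ on the singletons and pairs of an $r$-set has the DCP [12]. It has $\binom{r+1}2$ elements and is not graphic for $r\ge3$. Both outcomes of Theorem 1.3, however, contain the cycle matroid of $K_{r+1}$.

## 4 Structure of double circuits

We start with a partial converse of Theorem 1.1.

**Claim 4.1.** *Let $\mathcal M$ be a represented matroid with the MMP, and let $U$ be a non-trivial double circuit with at most $r(E)-r(U)$ classes of odd size. Then the kernel $N$ of $U$ is a flat.*

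*Proof.* Add one element of $E$ to each odd class, so that the added elements are independent modulo $\langle U\rangle$. Let $X_1,\dots,X_d$ be the resulting sets, let $X$ be their union, and let $|X|=2m$. Extend each $\lambda^i$ to $X_i$ by zero. Let $A$ consist of all pairs lying within one of the $X_i$.

By parity, a matching of size $m-1$ would miss two elements of the same $X_i$, and so it would cover $C_i$. On the other hand, let $\Pi\subseteq A$ be a partition of $X$ and let $e,f\in\Pi$ lie in different sets $X_i$. Then $\Pi-e-f$ is a matching. Hence $\nu_{\mathcal M}(A)=m-2$.

Let $Z$ and $A_1,\dots,A_t$ attain the minimum in (1). Regard $Z$ as a subspace, and let $\rho$ denote rank modulo $Z$. For a maximum matching $M$, put $M_j=M\cap A_j$ and $n_j=2|M_j|-\rho(M_j)$. Then
$$|M_j|\le\Big\lfloor\frac{\rho(M_j)}2\Big\rfloor+n_j\le\Big\lfloor\frac{\rho(A_j)}2\Big\rfloor+n_j,\qquad \sum_jn_j\le\dim(\langle M\rangle\cap Z)\le\dim Z.$$
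Equality must hold throughout, so
$$Z\subseteq\langle M\rangle,\qquad \sum_jn_j=\dim Z,\qquad \rho(A_j)\le\rho(M_j)+1.\tag{2}$$

We show that $Z=N$. Let $z\in Z$ and write $z=\sum_{x\in X}\mu_xx$. Every pair $e\subseteq X_i$ is left uncovered by some maximum matching, so $z\in\langle X-e\rangle$. Thus $\mu$ agrees on $e$ with a dependency, and hence with a multiple of $\lambda^i$. Letting $e$ run over the pairs through a fixed element of $U_i$, we see that $\mu|X_i$ is a multiple of $\lambda^i$. Therefore $z\in N$.

Conversely, fix $\Pi$ and let $M=\Pi-e-f$ as above. We have $\rho(\Pi)=\rho(M)+2$. By submodularity and (2), $e$ and $f$ lie in different parts $A_j$. Since $e$ and $f$ were arbitrary, the pairs of each $\Pi\cap A_j$ lie within a single $X_i$.

Now take $e\subseteq X_1$ and $f\subseteq X_2$. The dependencies of $X-f$ modulo $Z$ form a space of dimension $\dim Z+1$. By (2), adding $e$ to its part raises the nullity of that part modulo $Z$. So the nullities modulo $Z$ of the parts $(M+e)\cap A_j$ add up to at least $\dim Z+1$. It follows that every dependency of $X-f$ modulo $Z$ restricts to a dependency modulo $Z$ on each part, and hence on $X_1$. Applied to the dependency of $C_2$, this gives $\kappa_1\in Z$. By symmetry, $N\subseteq Z$. □

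In the proof of Theorem 1.3, the MMP enters only through the next claim.

**Claim 4.2.** *Let $\mathcal M$ be a represented $q$-bounded matroid with the MMP, and let $S\subseteq V$ be a contraction of its configuration. Let $v\in V$ and let $Z_1,Z_2,Z_3$ be flats such that the sum $\langle v\rangle+Z_1+Z_2+Z_3$ is direct and has codimension at least $q+1$. If $v\in S+Z_i$ for $i=1,2,3$, then $v\in S$.*

*Proof.* Suppose that $v\notin S$. Each $\langle v\rangle+Z_i$ is a flat, so we may choose in it a minimal set $U_i$ of elements whose span contains $v$. These sets are disjoint, as the three flats meet pairwise in $\langle v\rangle$. Since the sum is direct, the dependencies of $U_1\cup U_2\cup U_3$ are exactly the combinations of the three expressions of $v$ with weights adding up to zero. So this union is a double circuit with classes $U_i$ and kernel $\langle v\rangle$.

Lift it to a double circuit $U'$ of $\mathcal M$ by Claim 2.1(iii). Then $r(E)-r(U')\ge q+1$. A double circuit with $d$ classes has a $U_{d-2,d}$-minor, so $U'$ has at most $q+1$ classes. By Claim 4.1 its kernel is a flat. Hence its image $\langle v\rangle$ is a flat, a contradiction. □

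## 5 Cliques

In this section $S\subseteq V$ is as in Claim 4.2. Put $s=2q^4$ and assume $\dim V\ge4s$. The codimension condition of Claim 4.2 is then automatic for sums of dimension at most $3s+1$, and we check it only for larger sums.

Call $x,y\in V$ *adjacent* if $x-y\in S$. A *clique* is an affinely independent set $P$ of pairwise adjacent vectors. Let $W(P)$ be the span of $P-P$, and let $L(P)$ be its span over the prime field.

**Claim 5.1.** *Let $x$ and $y$ be joined by three internally disjoint paths. If the vertices of the paths form an affinely independent set $Q$ and $W(Q)$ has codimension at least $q+1$, then $x$ and $y$ are adjacent. In particular, if $x$ lies outside the affine hull of a clique $P$ and has three neighbours in $P$, then $P\cup\{x\}$ is a clique.*

*Proof.* Apply Claim 4.2 to $v=x-y$, with $Z_i$ spanned by all edge vectors but one of the $i$th path. For the last statement use paths of length two. □

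**Claim 5.2.** *If a contraction of $S$ has a clique of size $n>4s$, then so does $S$.*

*Proof.* It suffices to consider the contraction of one vector $z\in S$. The preimages of the vertices of the clique are $n$ cosets of $\langle z\rangle$, which we call *fibres*. Each point of a fibre has a neighbour in every other fibre.

Suppose that $y$ and $y'$ lie in different fibres and have two common neighbours, lying in two further fibres. Then $y$ and $y'$ are adjacent. Indeed, a neighbour of $y'$ in the fibre of $y$ is either $y$ or a third common neighbour, and in the latter case Claim 5.1 applies.

Fix $y_1$ in the first fibre. For $j\ge3$ choose a neighbour $y_j$ of $y_1$ in fibre $j$, and a neighbour $y_j'$ of $y_j$ in the second fibre. After contracting all $y_j-y_1$, the vectors $y'_j-y_1$ and $z$ become members of the configuration lying on one line. Distinct $y_j'$ give distinct points, all different from $z$. So the $y_j'$ take at most $q$ values, and some value $y_2$ is taken $q$ times. By the previous paragraph, $y_1$, $y_2$ and the corresponding $y_j$ form a clique of size $q+2$.

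Now let $Q$ be a clique of more than $q$ points from distinct fibres, and consider a fibre which it misses. Contracting $W(Q)$ shows in the same way that at most $q$ points of this fibre have a neighbour in $Q$. One of them has two neighbours in $Q$, and so it is adjacent to all of $Q$. Repeating this step completes the proof. □

A *square* of a clique is a vector $y_1+y_2-y_3-y_4$ formed from four distinct vertices.

**Claim 5.3.** *Let $P$ be a clique with $|P|>4s$, and let $v$ be a square formed from $Q=\{y_1,\dots,y_4\}\subseteq P$. Suppose that $v\in S+Z$, where $Z$ is a flat, $Z\cap W(Q)=0$, and $Z+W(Q)$ has codimension at least $q+1$. Then $L(P)\subseteq S$.*

*Proof.* Claim 4.2 with the flats $\langle y_1-y_3\rangle$, $\langle y_1-y_4\rangle$ and $Z$ gives $v\in S$. If we replace a vertex $y$ of the square by some $y'\in P-Q$, the same argument applies with $Z=\langle y-y'\rangle$. So once one square of a clique lies in $S$, all of them do.

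For distinct $y_1,y_2,y_3\in P$, the vector $y_1+y_2-y_3$ is therefore adjacent to every vertex of $P-\{y_1,y_2,y_3\}$. By Claim 5.1 it can replace $y_1$ in $P$. The new clique again has a square in $S$.

Translate $P$ so that $0\in P$. The other vertices form a basis of $W(P)$, and we have shown that we may repeatedly add one basis vector to another or subtract it. By the Euclidean algorithm, every integer combination of the original basis is a multiple of a member of a basis obtained in this way. Hence $L(P)\subseteq S$. □

**Claim 5.4.** *Let $P$ be a clique of size $n>4s$, and let $Z$ be a flat with $Z\cap W(P)=0$. Let $w=\sum_{y\in P}a_yy$, where $\sum a_y=0$, and suppose that $w\in S+Z$.*

*(i) The vector $w$ is a linear combination of at most $q$ vectors of $L(P)$.*

*(ii) If more than $s$ of the $a_y$ are non-zero, then $L(P)\subseteq S$.*

*Proof.* Order $P$ arbitrarily as $y_1,\dots,y_n$ and put $y_{n+1}=y_1$. Let $\sigma_i$ be the sum of the first $i$ coefficients, so that $w=\sum_i\sigma_i(y_i-y_{i+1})$.

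The $\sigma_i$ take at most $q$ values. This is clear if $w$ is a multiple of some $y_i-y_{i+1}$. Otherwise these $n$ vectors and $w$ form a restriction of $S/Z$ whose dual is represented by the vectors $(1,\sigma_i)$ and $(0,-1)$, and this dual has at most $q+1$ points. Grouping the terms by the value of $\sigma_i$ proves (i).

For (ii), note that the non-zero coefficients take at most $q(q-1)$ values. One value, which we may scale to $1$, therefore occurs at least $(q+1)^2$ times. Ordering these vertices first shows that $\mathbb F$ has a positive characteristic $p\le q$.

From the vertices with coefficient $1$ form two blocks of size $1$, one block of size $p-1$, and $q+1$ blocks of size $p$. Put all remaining vertices of $P$ in a last block. The coefficient sums of the blocks are $1,1,-1,0,\dots,0,-1$. Let $Q$ contain one vertex of each block with non-zero sum, and let $v$ be the square with the corresponding signs. Let $Z'$ be the sum of $Z$ and the spaces $W(R)$ over all blocks $R$. Then $v\in S+Z'$ and $Z'\cap W(Q)=0$. The space $Z'+W(Q)$ has codimension $q+1$ in $Z+W(P)$, so Claim 5.3 applies. □

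In the next two claims, $B$ is either a clique containing $0$ or a subset of $S$ which is a vector space over a subfield $K$. In both cases $B-B\subseteq S$. A *sunflower of width $t$* over $B$ is a family of vectors
$$u+\sum_{j=1}^ta_jb_{ij}\in S\qquad(i\in[t+4]),$$
where the scalars $a_j$ are non-zero and the $t(t+4)$ vectors $b_{ij}\in B$ are linearly independent.

**Claim 5.5.** *Given such a sunflower with $1\le t\le s$, we have $u+\sum_ja_jy_j\in S$ for all $y_1,\dots,y_t\in B$, not necessarily distinct.*

*Proof.* The space $Y=\langle u,y_1,\dots,y_t\rangle$ has dimension at most $t+1$. Add the $t+4$ groups $\{b_{i1},\dots,b_{it}\}$ to it one by one. At most $t+1$ of them raise the dimension by less than $t$. So there are three groups whose union is independent modulo $Y$. Apply Claim 4.2 with $Z_i=\langle y_j-b_{ij}:j\in[t]\rangle$ for these three indices $i$. □

**Claim 5.6.** *There is a constant $\beta=\beta(q)$ with the following property. Let $T\subseteq S$, let $Z_0$ be a subspace of dimension at most one, and let $h\in\{0,1,2\}$. Suppose that each member of $T$ is spanned by $Z_0$ and at most $s$ vectors of $B$. Then one of the following holds.*

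*(i) There is a space $Z$, spanned by $Z_0$ and at most $\beta$ vectors of $B$, such that each member of $T$ is spanned by $Z$ and at most $h$ vectors of $B$.*

*(ii) Non-zero multiples of members of $T$ form a sunflower over $B$ of width $t$, where $h<t\le s$. If $B$ is a $K$-space, then its coefficients $a_j$ are linearly independent over $K$.*

*Proof.* Start with $Z=Z_0$ and $t=s$. Suppose that $t>h$ and that each member of $T$ is spanned by $Z$ and $t$ vectors of $B$. For as long as possible, choose vectors
$$x_i=u_i+\sum_{j=1}^ta_{ij}b_{ij}\in T,\qquad u_i\in Z,\quad b_{ij}\in B,$$
such that $x_i$ is not spanned by $Z$, the earlier $b_{i'j}$, and any $t-1$ further vectors of $B$. This condition makes the $b_{ij}$ independent modulo $Z$ and the $a_{ij}$ non-zero. If $B$ is a $K$-space, it also makes $a_{i1},\dots,a_{it}$ independent over $K$.

If the process lasts for $(t+4)q^{\dim Z+t}$ steps, contract all $b_{ij}-b_{1j}$. The space $Z+\langle b_{11},\dots,b_{1t}\rangle$ is mapped injectively, and $x_i$ is identified with $u_i+\sum_ja_{ij}b_{1j}$. By Theorem 2.2, some $t+4$ of these vectors are proportional. Scaling the corresponding $x_i$ gives (ii).

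If the process stops earlier, add the chosen $b_{ij}$ to $Z$ and decrease $t$ by one. When $t$ reaches $h$ we have (i), with a bound depending only on $q$. □

## 6 Proofs of the theorems

Let $G$ be a wheel with $4s+\beta+2$ vertices together with $q+1$ pendant edges, and let $\omega$ be given by Theorem 2.3. Choose $c$ larger than $\omega+1$, $s(s+4)$ and $\beta+10q^{\beta+2}$. Let $\mathcal M$ satisfy the hypotheses of Theorem 1.3, including the MMP, and let $S\subseteq V$ be its configuration.

**Claim 6.1.** *There is a clique $P$ with $W(P)=V$.*

*Proof.* Suppose that all partitions displayed by some branch-decomposition satisfy $r(X)+r(Y)-r(E)<c-1$. In each of them one side is spanning and the other has rank less than $c-1$. Direct each edge of the tree towards its spanning side. A sink then covers $E$ by three sets of rank less than $c-1$, contrary to $r\ge3c$. So the branch-width is at least $\omega$.

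By Theorem 2.3, some contraction of $S$ contains a wheel on an affinely independent set $Q$ of size $4s+\beta+2$, where $W(Q)$ has codimension at least $q+1$. A wheel is 3-connected, so $Q$ is a clique by Claim 5.1. Let $P$ be a largest clique of $S$, translated to contain $0$. By Claim 5.2, $|P|\ge|Q|$, and no contraction of $S$ has a clique larger than $P$.

Suppose that $W=W(P)$ is not $V$. Choose a flat $H\supseteq W$ of codimension one, and apply Theorem 2.4 to $X=E\cap W$ and $Y=E-H$. A set $X'$ between $X$ and $E-Y$ is not spanning. If its complement is spanning, then $r(X')+r(E-X')-r(E)\ge\dim W$. Hence
$$\kappa\ge\min(c-1,\dim W)>\beta.$$
We obtain a flat $Z\subseteq H$ with $Z\cap W=0$ such that, modulo $Z$, the span of $Y$ meets $W$ in dimension greater than $\beta$. This remains true when we enlarge $Z$ to a flat complementary to $W$ in $H$.

Write $S'=S/Z$ and $V/Z=W\oplus\langle z\rangle$ with $z\in S'$. The set $T=S'\setminus W$ spans a space of dimension greater than $\beta+1$. Let $B=L(P)$ if $L(P)\subseteq S'$, and let $B=P$ otherwise. In both cases Claim 5.4 shows that each member of $T$ is spanned by $z$ and at most $s$ vectors of $B$.

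Apply Claim 5.6 with $Z_0=\langle z\rangle$ and $h=0$. Outcome (i) is excluded by dimension, so $T$ contains a sunflower, and necessarily $u\notin W$. By Claim 5.5, $u+a_1y\in S'$ for every $y\in P$. Hence $P\cup\{-u/a_1\}$ is a clique of $S'$, a contradiction. □

*Proof of Theorem 1.3.* By Claim 6.1 we may assume that $P=\{0,e_1,\dots,e_r\}$ is a clique.

**Case 1: $L(P)\subseteq S$.** Consider the subfields $K$ for which $S$ contains the $K$-span $L$ of some basis of $V$. The prime field is one of them, and each has at most $q$ elements. Choose a largest one. By Claim 5.4(i) we may apply Claim 5.6 with $T=S$, $B=L$, $Z_0=0$ and $h=1$. In its first outcome, extending a basis of $Z$ to a basis of $L$ gives conclusion (ii) of the theorem.

Suppose that the second outcome holds. Scale so that $a_1=1$, and put $\alpha=a_2\notin K$. By Claim 5.5, $u+y+\alpha y'\in S$ for all $y,y'\in L$. Given $y$ and $y'$, choose $b_1,b_2,b_3\in L$ independent modulo $\langle u,y,y'\rangle$. Since
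$$y+\alpha y'=\big(u+(y+b_i)+\alpha y'\big)-(u+b_i),$$
Claim 4.2 with $Z_i=\langle u+b_i\rangle$ gives $y+\alpha y'\in S$.

Call a basis of $V$ *good* if its $K$-span $L$ satisfies $L+\alpha L\subseteq S$. We have just found a good basis. Let $b_1,\dots,b_r$ be any good basis and replace $b_1$ by $b_1+\alpha b_2$. The new $K$-span $L'$ lies in $L+\alpha L\subseteq S$. The vectors $b_{2i}+\alpha b_{2i+1}$ with $i\in[6]$ form a sunflower over $L'$, so the new basis is good by Claim 5.5.

Consider the scalars $\gamma$ for which all operations $b_i\mapsto b_i+\gamma b_j$, $i\ne j$, preserve goodness. They include $\alpha$ and the elements of $K$. They are closed under addition, and so under negation, as the characteristic is positive. The commutator identity for elementary matrices shows that they are closed under multiplication. Thus they include the ring $K[\alpha]$.

This ring is finite, because $b_1+\gamma b_2\in S$ for each of its elements $\gamma$. So it is a field $K'$. Elementary matrices generate $SL_r(K')$, which is transitive on non-zero vectors. Hence $S$ contains the $K'$-span of a basis, contrary to the choice of $K$.

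**Case 2: $L(P)\not\subseteq S$.** By Claim 5.4(ii), each member of $S$ has at most $s$ non-zero coordinates.

First we show that there is no sunflower over $P$ of width $t$ with $3\le t\le s$. Otherwise take one with $t$ maximal. Let $y_2,\dots,y_t,y_2',\dots,y_t'$ be distinct unit vectors, and choose $b_1,b_2,b_3\in P$ independent modulo the span of these vectors and $u$. By Claim 5.5, we may apply Claim 4.2 to
$$v=\sum_{j\ge2}a_j(y_j-y_j'),\qquad Z_i=\Big\langle u+a_1b_i+\sum_{j\ge2}a_jy_j'\Big\rangle.$$
Thus $v\in S$, and so $2t-2\le s$. Since $r\ge s(s+4)$, disjoint choices of the unit vectors give a sunflower of width $2t-2>t$, a contradiction.

Claim 5.6 with $h=2$ now gives a set $I\subseteq[r]$ of size at most $\beta$ such that each member of $S$ has at most two non-zero coordinates outside $I$. Put $Z=\langle e_i:i\in I\rangle$. A member with exactly two is a multiple of $e_i-\varphi(e_j)$, where $i,j\notin I$ are distinct and $\varphi$ is a map of the form
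$$\varphi(y)=gy+u,\qquad g\in\mathbb F^*,\quad u\in Z.$$
Let $\Phi$ be the set of maps which occur in this way for six disjoint pairs $(i,j)$. It contains the identity. By Claim 5.5,
$$y-\varphi(y')\in S\quad\text{for all }\varphi\in\Phi\text{ and }y,y'\in P.\tag{3}$$

Take a maximal family of disjoint pairs $(i,j)$ outside $I$, each carrying a map not in $\Phi$. Contract the differences between the unit vectors of the first members, and likewise for the second members. By Theorem 2.2, fewer than $q^{\beta+2}$ maps occur in the family, and each occurs at most five times. Add the indices of these pairs to $I$. We get a set $I'$ of size at most $c$ such that every member of $S$ with two non-zero coordinates outside $I'$ is a multiple of $e_i-\varphi(e_j)$ with $\varphi\in\Phi$.

Next, $\Phi$ is a group. It is finite by (3). Let $\varphi,\psi\in\Phi$, let $g$ be the multiplier of $\varphi$, and let $i,j,k\notin I$ be distinct. Then
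$$e_i-\varphi\psi(e_j)=\big(e_i-\varphi(e_k)\big)+g\big(e_k-\psi(e_j)\big).$$
Claim 4.2, with the flats $\langle e_i-\varphi(e_k)\rangle$ for three values of $k$, shows that $\varphi\psi\in\Phi$.

Assume for the moment that $1,2,3,4\notin I$. If $\Phi$ contained a translation by $u\ne0$, then the square $e_1+e_2-e_3-e_4$ would be the difference of the members $e_1-e_3-u$ and $e_4-e_2-u$ of $S$. Claim 5.3 with the flat $\langle e_4-e_2-u\rangle$ would give $L(P)\subseteq S$. So the multiplier maps $\Phi$ isomorphically onto a finite, hence cyclic, group $\Gamma\le\mathbb F^*$.

If $\Gamma$ is trivial, put $o=0$. Otherwise let $o\in Z$ be the fixed point of a generator of $\Phi$. Then (3) reads
$$(y-o)-g(y'-o)\in S\quad\text{for all }g\in\Gamma\text{ and }y,y'\in P.$$
Also $y-o\in S$ for all $y\in P$. This is clear if $\Gamma$ is trivial, and otherwise it follows by taking $y=y'$ and $g\ne1$.

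Choose a basis of $Z$ among the vectors $y-o$ with $y\in P\cap Z$, and complete it by the vectors $e_i-o$ with $i\notin I$. This change of basis does not affect the coordinates outside $I$. In the new basis $S$ contains $Q_r(\Gamma)$, and every member with two non-zero coordinates outside $I'$ is a multiple of a vector of $Q_r(\Gamma)$.

Finally, suppose that $|\Gamma|$ is even. Then the characteristic is not two and $-1\in\Gamma$. The square $e_1+e_2-e_3-e_4$ is the difference of the members $e_1+e_2-2o$ and $e_3+e_4-2o$ of $S$. The latter lies outside $W(\{e_1,\dots,e_4\})$, so Claim 5.3 again gives a contradiction. Listing the coordinates in $I'$ first, we obtain conclusion (i). □

*Proof of Theorem 1.4.* Let $|\Gamma|$ be even. The six vectors $e_i+e_j$ with $1\le i<j\le4$ form a double circuit whose classes are the three perfect matchings of $K_4$. Its kernel $\langle e_1+e_2+e_3+e_4\rangle$ is not a flat. By Claim 4.1 the MMP fails.

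Let $|\Gamma|$ be odd. Every contraction of the configuration of $Q_r(\Gamma)$ is again the configuration of a Dowling geometry over $\Gamma$. So it suffices to find, for a non-trivial double circuit $U$ of vectors from such a configuration, a non-zero member of the configuration lying in every $\langle C_i\rangle$. If some class $U_i$ is a singleton, then $\kappa_i$ will do. We may therefore assume that all circuits have at least four elements.

View the vectors as edges and loops on the set of coordinates. Each circuit $C$ is a connected graph. Its span is either the full coordinate space on $V(C)$, or a hyperplane $\sum_j\varphi_jx_j=0$ of that space with all $\varphi_j\in\Gamma$. In the second case $C$ is a cycle, which we call *balanced*. Its dependency is the sum of the vectors $e_j/\varphi_j-e_{j'}/\varphi_{j'}$ taken around the cycle.

By Claim 2.1, the support of $\kappa_1$ is non-empty and lies in every $V(C_i)$. If no circuit is balanced, take $e_j$ for some $j$ in this support. If exactly one is balanced, the support contains two indices $j,j'$, and we take $e_j/\varphi_j-e_{j'}/\varphi_{j'}$.

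Suppose that $C_1$ and $C_2$ are balanced, with coefficient vectors $\varphi$ and $\psi$. After scaling the coordinates by elements of $\Gamma$, we may assume that $\varphi\equiv1$. Put $J=V(C_1)\cap V(C_2)$. Since $r(U)=|U|-2$, the space $\langle C_1\rangle\cap\langle C_2\rangle$ has dimension $|C_1\cap C_2|$. This dimension is $|J|-1$ if $\psi$ is constant on $J$, and $|J|-2$ otherwise. Accordingly, the graph $(J,C_1\cap C_2)$ consists of one or two paths, and $\psi$ is constant on each of them.

An inner vertex of such a path meets only two edges of $U$, so the edges of a path lie in one class. If $U_3$ is a single path, then $\kappa_3$ is a multiple of $e_i-e_{i'}$, where $i$ and $i'$ are its ends, and we are done.

Otherwise $U_3$ consists of two vertex-disjoint paths of positive length, with ends $i,i'$ and $j,j'$. We may assume that $\psi$ takes the values $1$ and $g\ne1$ on them. Computing $\kappa_3$ from $C_1$ and from $C_2$ shows that, for suitable signs,
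$$(e_i-e_{i'})\pm(e_j-e_{j'})\qquad\text{and}\qquad(e_i-e_{i'})\pm g^{-1}(e_j-e_{j'})$$
are proportional. Hence $g$ has order two, a contradiction. □

## 7 Open Questions

Our proof uses a representation throughout. Is there a version of Theorem 1.3 for all $q$-bounded matroids, in which Dowling geometries over arbitrary groups of odd order appear?

Theorem 1.3 gives a necessary condition. We have not determined exactly which sets of exceptional vectors preserve the MMP. Nor do we know whether the connectivity hypothesis can be replaced by an absolute constant when the rank is large in terms of $q$.

Finally, over large fields the count matroids give highly connected examples outside both families. A structural description of the linear matroids with the MMP which covers these examples remains open.
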